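# The Optimal Privacy Budget for Locally Private Spectral Clustering with Limited Download

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge flipping lets a server cluster a sparse social network under local differential privacy, but only with a privacy budget of order $\log n$. It has been unclear whether this cost is due to the mechanism or to the problem. We determine the best budget over all protocols, with any number of rounds. Consider well-clustered $n$-vertex graphs with minimum degree $d\ge\mathrm{polylog}\,n$ and average degree at most $d^2$. If an average user receives at most $B$ bits from the server, the optimal budget is
$$\log^+\frac{n}{d(d+B)}\pm O(\log\log n).$$
The lower bound allows unlimited upload and approximate privacy with $\delta$ up to a small constant times $1/d$. Thus every protocol with polylogarithmic download needs budget $(1-o(1))\log n$ on graphs of polylogarithmic degree. The upper bound is a polynomial-time protocol for general graphs with $k$ clusters, and it works at every budget $\varepsilon\ge1$.

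## 1 Introduction

In local differential privacy (Kasiviswanathan et al., 2011), users randomize their data before it reaches an untrusted server. For a social network, each user holds her list of friends, and her messages must hide each single friendship (Qin et al., 2017). The leakage is measured by the privacy budget $\varepsilon$.

The simplest mechanism is edge flipping, which inverts each adjacency bit with probability about $e^{-\varepsilon}$. The server then runs spectral clustering on the noisy graph and sends nothing back. Hehir et al. (2022) and Mohamed et al. (2022) analyzed edge flipping in stochastic block models (SBMs). At a constant budget, the known guarantees need degrees above $\sqrt n$.

Mukherjee and Suppakitpaisarn (2025) studied general well-clustered graphs. They gave a robustness theorem for flipping probability $O(\log n/n)$, and an example in which more flipping drives the ratio of the second and third eigenvalues to one. From this they suggested that $\Theta(\log n)$ is the best obtainable budget. Their example concerns one mechanism only. They asked about other pure or approximate mechanisms that add fewer edges, and about more than two clusters.

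Later, Suppakitpaisarn and Mukherjee (2025) reached a constant budget with an interactive power iteration. It needs minimum degree $\tilde\Omega(\sqrt n)$, and every user downloads a vector of length $n$ in each iteration. Download is a known bottleneck for locally private graph algorithms (Imola et al., 2022; Hillebrand et al., 2023). The question that remains is whether any protocol can cluster a sparse network with both a small budget and little communication.

### 1.1 Our Contribution

We show that none can, and we find the whole trade-off.

**Theorem 1.1** (Informal version of Theorem 3.1). *Consider well-clustered graphs with minimum degree $d\ge\mathrm{polylog}\,n$ and average degree at most $d^2$. For $\varepsilon\ge1$, the least download per user with which an $(\varepsilon,\delta)$-edge locally private protocol can cluster them is*
$$\begin{cases}0&\text{if } d^2e^\varepsilon/n+d\delta\ge \mathrm{polylog}\,n,\\[2pt] \tilde\Theta\big(n/(de^\varepsilon)\big)&\text{if } d^2e^\varepsilon/n+d\delta\le c,\end{cases}$$
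*where $c>0$ is an absolute constant.*

In the first case it suffices to flip edges, or to disclose a $\delta$ fraction of them. Once these two mechanisms fail, every protocol needs a large download. For polylogarithmic $d$ and small $d\delta$, we obtain:
$$\text{With } 1\le B\le n \text{ downloaded bits per user, the best budget is } \log(n/B)\pm O(\log\log n).\tag{1.1}$$

So the suggested $\Theta(\log n)$ barrier holds for every protocol with download at most $n^{0.99}$. A constant budget is possible at polylogarithmic degree, but it costs $\tilde\Theta(n)$ bits per user.

Our protocols (Section 3) handle $k$ clusters, and they assume neither a random model nor a bound on the maximum degree. Our lower bound (Section 4) holds even for two random graphs with no edges between them. It rules out any constant advantage over guessing.

**Remark 1.2.** Eden et al. (2023) and Chen and Peng (2026) prove error lower bounds for locally private subgraph counting. Chakraborty et al. (2024) prove minimax bounds, attained by edge flipping, for estimating community memberships. He et al. (2024) treat well-clustered graphs with a trusted server. We know of no earlier lower bound on the download needed for clustering. The nearest analogue is the $\Omega(n/e^\varepsilon)$ bound of Patel et al. (2019) for privately retrieving one record, in a model where records cannot be encoded. Here the encoding is arbitrary, and no user needs any particular record.

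**Remark 1.3.** The lower bound rests on a Fisher information inequality for private two-party protocols. Its method of conditioning comes from the symmetric strong data processing inequalities of Liu et al. (2017) and Hadar et al. (2019). Without privacy, a user could simply name a neighbor and ask for its label. Our inequality shows that privacy limits the value of a downloaded bit to $O(de^\varepsilon/n)$.

The interactive protocol combines the asymmetric randomized response of Imola et al. (2022) with the noisy power method (Hardt and Price, 2014). Our addition is an analysis of clipping that needs no assumption on the entries of the eigenvectors.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $\log^+x=\max(0,\log x)$, and $n$ is sufficiently large. Constants in $O(\cdot)$ are absolute, and tildes hide powers of $\log n$.

**Graphs.** The graph $G$ has vertex set $V=\{1,\dots,n\}$, adjacency bits $a_{uv}$, degrees $d_v$, degree matrix $D$ and Laplacian $L_G$. We write $L_{uv}$ for the Laplacian of the single edge $uv$, and $\lambda_i(\cdot)$ for the $i$-th smallest eigenvalue.

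**Cuts.** Let $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and let $e_G(S,\bar S)$ count the edges leaving $S$. The *error* of a partition $\hat S_1,\dots,\hat S_k$ relative to $S_1,\dots,S_k$ is $\sum_i\mathrm{vol}(S_i\setminus\hat S_i)/\mathrm{vol}(V)$, minimized over relabelings.

**Subspaces.** $P_U$ is the orthogonal projection onto $U$. We use a standard fact about principal angles. If $\dim U=\dim F$ and every unit vector of $F$ is within distance $s$ of $U$, then $\|P_U-P_F\|\le s$.

### 2.2 Edge Differential Privacy under Interaction

User $v$ holds $a_v=(a_{vu})_{u\ne v}$, so each edge is known to both of its endpoints. She opens her *conversation* with a message to the server. After that, the server may repeatedly send her one bit, and she replies each time with a possibly empty message.

The server interleaves the conversations adaptively. A user's messages depend only on her list, her own conversation, her coins and free public randomness. Alphabets and lengths are finite but otherwise unrestricted. The *download* $B_v$ is the number of bits sent to $v$. It includes anything broadcast to her or relayed from other users.

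Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability that the other gives it, plus $\delta$.

**Definition 2.1.** A protocol is *$(\varepsilon,\delta)$-edge locally private* if, for each value of the public randomness, there are nonnegative numbers with $\varepsilon_{uv}+\varepsilon_{vu}\le\varepsilon$ and $\delta_{uv}+\delta_{vu}\le\delta$ such that the following holds. For every server strategy, the conversations of user $u$ on two lists differing only in position $v$ are $(\varepsilon_{uv},\delta_{uv})$-close.

Thus $\varepsilon$ is the total budget spent on a pair. If every user is $(\varepsilon,\delta)$-private with respect to single bits of her list, the definition holds with $(2\varepsilon,2\delta)$. We use basic composition and the Laplace mechanism freely. We also need the following simulation result, which for $\delta=0$ is due to Vadhan and Wang (2021).

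**Lemma 2.2** (Lyu, 2022, Theorem 3). *Let $\mathcal M^0,\mathcal M^1$ be finite interactive systems whose transcripts are $(\varepsilon,\delta)$-close against every adversary. Then there are systems $\mathcal N^0,\mathcal N^1,\mathcal R^0,\mathcal R^1$ with the following property. Against every adversary, $\mathcal M^b$ has the same transcript law as the system that runs $\mathcal R^b$, $\mathcal N^b$ or $\mathcal N^{1-b}$ with respective probabilities $\delta$, $\frac{(1-\delta)e^\varepsilon}{1+e^\varepsilon}$ and $\frac{1-\delta}{1+e^\varepsilon}$.*

We call the name of the chosen system the *selector* of $b$. Its law depends only on $b,\varepsilon,\delta$, and the selectors of $0$ and $1$ are $(\varepsilon,\delta)$-close.

### 2.3 Spectral Clustering

Let $\pi$ be a positive probability vector on $V$, and give $\mathbb R^V$ the inner product $\langle x,y\rangle=\sum_v\pi_vx(v)y(v)$. Given orthonormal vectors $u_1,\dots,u_k$, spectral clustering places each vertex $v$ at $(u_1(v),\dots,u_k(v))$ with weight $\pi_v$. It then runs a polynomial-time constant-factor approximation for $k$-means (Kanungo et al., 2004). We call this step *rounding*.

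Let $F$ be the space of vectors that are constant on each part of a partition $S_1,\dots,S_k$. The next lemma is a standard argument in the style of Peng et al. (2015).

**Lemma 2.3.** *If $\eta=\sum_j\mathrm{dist}(u_j,F)^2$ is below a small absolute constant, then rounding misclassifies vertices of total weight $O(\eta)$.*

*Proof.* Let $\vartheta_i$ be the principal angles between $\mathrm{span}(u_j)$ and $F$, so that $\sum_i\sin^2\vartheta_i=\eta$. Matching the principal vectors gives an orthonormal basis $f_j$ of $F$ with $\sum_j\|u_j-f_j\|^2=\sum_i2(1-\cos\vartheta_i)\le2\eta$.

The map $v\mapsto(f_j(v))_j$ has a constant value $\mu_i$ on $S_i$. The vectors $\mu_i$ are orthogonal, and $|\mu_i|^2=1/\pi(S_i)$. The optimal $k$-means cost is at most $2\eta$. Hence the centers $c(v)$ assigned by the algorithm satisfy
$$\sum_i\sum_{v\in S_i}\pi_v|c(v)-\mu_i|^2=O(\eta).$$

The balls of radius $|\mu_i|/2$ around the $\mu_i$ are disjoint. A vertex $v\in S_i$ whose center is outside the $i$-th ball contributes at least $\pi_v/(4\pi(S_i))$ to the sum. For small $\eta$, every ball therefore contains a center, and so exactly one. The vertices assigned outside their ball have total weight $O(\eta)$. ∎

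### 2.4 Concentration Inequalities

Besides the Chernoff bound, we use a consequence of Bernstein's inequality. If $N_i$ are independent centered Laplace or Gaussian variables of scale at most $s$, then
$$\Big|\sum_ib_iN_i\Big|=O(s\log n)\Big(\sum_ib_i^2\Big)^{1/2}\quad\text{with probability at least }1-n^{-10}.\tag{2.1}$$

**Lemma 2.4.** *Let $G$ have minimum degree at least $d$. Let $\hat a_{uv}$, for $u<v$, be independent unbiased estimates of $a_{uv}$ with $|\hat a_{uv}-a_{uv}|\le r$. Suppose their variances are at most $r$ on edges and at most $s$ on non-edges. Put $\hat L=\sum_{u<v}\hat a_{uv}L_{uv}$. With probability at least $1-1/n$,*
$$\|D^{-1/2}(\hat L-L_G)D^{-1/2}\|_2=O\left(\sqrt{\Big(\frac rd+\frac{sn}{d^2}\Big)\log n}+\frac{r\log n}{d}\right).$$

*Proof.* The matrices $D^{-1/2}L_{uv}D^{-1/2}$ are positive semidefinite with norm at most $2/d$. Their sum over edges has norm at most $2$, and their sum over all pairs has norm at most $n/d$. So the centered summands have norm at most $b=2r/d$, and their total variance has norm at most $\sigma^2=4r/d+2sn/d^2$. Now apply the matrix Bernstein inequality (Tropp, 2012), which bounds the probability of deviation $t$ by $2n\exp(-t^2/(2\sigma^2+2bt/3))$. ∎

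### 2.5 Assumptions

**Definition 2.5.** For $k\ge2$ and $0<\lambda\le1$, a graph is *$(k,d,\lambda,\phi)$-clustered* if:

1. its minimum degree is at least $d$;
2. $\lambda_{k+1}(D^{-1/2}L_GD^{-1/2})\ge\lambda$;
3. it has a partition $S_1,\dots,S_k$ with $\mathrm{vol}(S_i)\ge\mathrm{vol}(V)/(5k)$ and $e_G(S_i,\bar S_i)\le\phi\,\mathrm{vol}(S_i)$ for all $i$.

Errors are measured against this partition. Fix a small absolute constant $c_1$ and a large absolute constant $c_0$, and put
$$\Lambda=c_0k\log n/\lambda.$$

**Assumption 2.6.** The graph $G$ is $(k,d,\lambda,\phi)$-clustered with $k\phi\le c_1\lambda$ and $d\ge2\Lambda^7$. The budget satisfies $\varepsilon\ge1$. The parameters $k,d,\lambda$ are public.

The condition $k\phi\le c_1\lambda$ is a gap condition of the kind used for non-private spectral clustering. Unlike Mukherjee and Suppakitpaisarn (2025), we state it with the normalized Laplacian. Some lower bound on degrees is needed at a constant budget, since the cluster of a vertex of degree one depends on a single edge. Vertices of degree $\Omega(n)$ are allowed.

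## 3 Main Theorem

Fix a sufficiently small absolute constant $\phi_0>0$. Let $\mathcal C(n,d)$ be the class of $(2,d,1/2,\phi_0)$-clustered graphs on $n$ vertices with average degree at most $d^2$. For this class $\Lambda=\Theta(\log n)$.

A protocol *clusters* $\mathcal C(n,d)$ if, on every graph in the class, its error is at most $1/3$ with probability at least $2/3$. Its *download cost* is the maximum of $\frac1n\sum_v\mathbb E B_v$ over the class.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2\Lambda^7$, $\varepsilon\ge1$ and $\rho=d^2e^\varepsilon/n+d\delta$. Consider $(\varepsilon,\delta)$-edge locally private protocols that cluster $\mathcal C(n,d)$.*

*(a) If $\rho\ge2\Lambda^3$, download cost $0$ is achievable.*

*(b) If $\rho\le c$, the least download cost is between $c\cdot\dfrac{n}{de^\varepsilon}$ and $O(\log^9n)\cdot\dfrac{n}{de^\varepsilon}$.*

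*(c) For $\delta\le c/(2d)$ and $B\ge0$, the least $\varepsilon\ge1$ that allows download cost at most $B$ is*
$$\log^+\frac n{d(d+B)}\pm O(\log\log n).$$

The upper bounds come from two more general results.

**Theorem 3.2.** *Under Assumption 2.6, suppose that $d^2e^\varepsilon\ge\Lambda^3n$ or $d\delta\ge\Lambda^3$. Then there is a polynomial-time $(\varepsilon,\delta)$-edge locally private protocol with no download whose error is $O(k\phi/\lambda+1/\log n)$ with probability $1-O(1/n)$.*

**Theorem 3.3.** *Under Assumption 2.6, there is a polynomial-time $(\varepsilon,0)$-edge locally private protocol whose error is $O(k\phi/\lambda+1/\log n)$ with probability $1-O(1/\log n)$. It has $O(\Lambda)$ rounds, and the expected number of bits that user $v$ sends and receives is*
$$O\Big(\Lambda^9\cdot\frac{d_v+ne^{-\varepsilon}}d\Big).$$

**Proof Structure.** We first deduce Theorem 3.1 from these two results and from the lower bound, Theorem 4.1.

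Part (a) follows from Theorem 3.2. On $\mathcal C(n,d)$, Theorem 3.3 gives download cost at most $\Gamma\cdot(d+n/(de^\varepsilon))$, where $\Gamma=O(\log^9n)$. If $\rho\le c$, then $d\le n/(de^\varepsilon)$. This proves the upper bound in (b).

For the lower bound in (b), split the vertices uniformly at random into two parts. Join each pair inside a part with probability $4d/n$. This is the model of Theorem 4.1 with $\gamma=1$ and degree parameter $2d$, which is at most $n/4$ because $d^2\le cn$.

With probability $1-o(1)$, all degrees are $(2+o(1))d$, the parts have size $(1/2+o(1))n$, and each part has normalized spectral gap $1-o(1)$ (Chung and Radcliffe, 2011). Then $G\in\mathcal C(n,d)$. A protocol that clusters the class therefore makes the left side of (4.1) at least $\frac23\cdot\frac19-o(1)$.

Take $R=\lfloor20cn/(de^\varepsilon)\rfloor$. The square-root term in (4.1) is at most $17\sqrt{44c}$, which is at most $1/100$ for small $c$. Hence
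$$\frac1n\sum_v\Pr[B_v>R\text{ and }G\in\mathcal C(n,d)]\ge\frac1{20}.$$
So the download cost is at least $(R+1)/20\ge cn/(de^\varepsilon)$.

For (c), part (b) shows that either $\rho>c$ or $B\ge cn/(de^\varepsilon)$. In both cases $e^\varepsilon\ge cn/(2d(d+B))$. Conversely, if $B\ge2\Gamma d$, use Theorem 3.3 with $e^\varepsilon=\max(e,2\Gamma n/(dB))$. Otherwise use (a) with $e^\varepsilon=\max(e,2\Lambda^3n/d^2)$. This proves Theorem 3.1. ∎

### 3.1 Noisy degrees and the sampled Laplacian

We replace $\phi$ by $\max(\phi,1/\Lambda)$. This preserves Assumption 2.6, and it now suffices to prove error $O(k\phi/\lambda)$.

In both protocols, user $v$ first sends $\tilde d_v$, which is $d_v+\mathrm{Lap}(4)$ rounded to the nearest integer in $[1,n]$. This costs each endpoint of a pair a budget of $1/4$. With probability at least $1-1/n$, we have $0.9d_v\le\tilde d_v\le1.1d_v$ for all $v$. We fix such values.

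Let $\tilde D=\mathrm{diag}(\tilde d_v)$ and $\pi_v=\tilde d_v/\sum_u\tilde d_u$. For the rest of this section, inner products, projections and $\|\cdot\|$ refer to $\pi$. Weight under $\pi$ and normalized volume agree up to a constant factor. Since $\pi(S_i)\ge1/(9k)$,
$$\|f\|_\infty\le3\sqrt k\,\|f\|\qquad\text{for }f\in F.\tag{3.1}$$

Put $g=\lambda/5$.

**Lemma 3.4.** *Let $G'$ keep each edge of $G$ independently with probability $q\in[\Lambda^7/d,1]$. Let $M=\tilde D^{-1}L_{G'}/(4q)$ and $\mathcal E(x)=\langle x,Mx\rangle$. With probability $1-O(1/n)$, the self-adjoint operator $M$ satisfies*
$$0\preceq M\preceq I,\qquad\lambda_{k+1}(M)\ge g,\qquad\mathcal E(f)\le\phi\|f\|^2\ \text{ for all }f\in F.$$

*Proof.* Lemma 2.4 with $r=1/q$ and $s=0$ gives $\|D^{-1/2}(L_{G'}/q-L_G)D^{-1/2}\|_2\le\lambda/10$. The Rayleigh quotient of $M$ is $x^\top L_{G'}x/(4q\,x^\top\tilde Dx)$. So all eigenvalues lie in $[0,2.1/3.6]$, and $\lambda_{k+1}(M)\ge0.9\lambda/4.4\ge g$.

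Since $q\phi\,\mathrm{vol}(S_i)\ge n$, the Chernoff bound gives $e_{G'}(S_i,\bar S_i)\le1.5q\phi\,\mathrm{vol}(S_i)$ for all $i$. If $f$ equals $f_i$ on $S_i$, then
$$f^\top L_{G'}f\le2\sum_if_i^2\,e_{G'}(S_i,\bar S_i)\le3q\phi\,f^\top Df.$$
This gives the last claim. ∎

Let $U$ be the span of the first $k$ eigenvectors of such an $M$. Then
$$\mathcal E(x)\ge g\big(\|x\|^2-\|P_Ux\|^2\big)\ \text{ for all }x,\qquad\|P_U-P_F\|\le\sqrt{\phi/g}\le\tfrac18.\tag{3.2}$$
The second statement follows by applying the first to unit vectors of $F$.

### 3.2 Clustering without download

*Proof of Theorem 3.2.* Each pair is reported by its smaller endpoint. If $d^2e^\varepsilon\ge\Lambda^3n$, she flips the bit with probability $1/(1+e^{\varepsilon-1/2})$. Otherwise she reports an edge with probability $\delta$ and never reports a non-edge. Together with the noisy degrees, either choice satisfies Definition 2.1.

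The server forms unbiased estimates $\hat a_{uv}$ and the operator $\hat M=\tilde D^{-1}\hat L/4$. It rounds the first $k$ eigenvectors $u_1,\dots,u_k$ of $\hat M$.

Lemma 2.4 applies with $r=O(1)$ and $s=O(e^{-\varepsilon})$ in the first case, and with $r=1/\delta$ and $s=0$ in the second. In both cases $r/d+sn/d^2=O(\Lambda^{-3})$. So $\|\hat M-M\|\le1/\Lambda\le\phi$, where $M$ is the operator of Lemma 3.4 with $q=1$.

Testing on $F$ gives $\lambda_k(\hat M)\le2\phi$, and hence $\mathcal E(u_j)\le3\phi$. By (3.2), $\mathrm{dist}(u_j,F)\le3\sqrt{\phi/g}$. Lemma 2.3 finishes the proof. ∎

### 3.3 Clustering with download

Let $q=\Lambda^7/d\le1/2$, $T=\lceil\Lambda/k\rceil$ and $a=1+g/4$. Let $\mathrm{clip}$ project every coordinate onto $[-1,1]$. After the noisy degrees are sent, the protocol has three parts.

**Candidate pairs.** For $u<v$, user $u$ lists $v$ with probability $q$ if $a_{uv}=1$, and with probability $qe^{1-\varepsilon}$ otherwise. Let $H$ be the graph of listed pairs. The server sends each user $v$ her neighborhood $N_H(v)$. The graph $G'=G\cap H$ is not revealed to the server. It is distributed as in Lemma 3.4, and we let $M$ be its operator.

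**Queries.** To query a vector $x$, the server rounds $\mathrm{clip}(x)$ to multiples of $n^{-3}$, obtaining $\hat x$. It sends user $v$ the entries of $\hat x$ on $N_H(v)\cup\{v\}$. She returns
$$\sum_{u\in N_H(v)}a_{vu}\big(\hat x(v)-\hat x(u)\big)+\mathrm{Lap}(16\Lambda),$$
rounded to a multiple of $n^{-3}$ in $[-n^2,n^2]$. She accepts only entries in $[-1,1]$ and answers at most $2\Lambda$ queries.

The server divides each reply by $4q\tilde d_v$ and subtracts it from $\hat x(v)$. With probability at least $1-1/n$ no reply is ever truncated, and then the server obtains
$$(I-M)\,\mathrm{clip}(x)+\xi+r.$$
Here the $\xi(v)$ are independent Laplace variables of scale $4\Lambda/(q\tilde d_v)$, and the rounding error satisfies $\|r\|\le2n^{-3}$.

**Phases.** For $j=0,\dots,k-1$, let $P$ project onto the orthogonal complement of $u_1,\dots,u_j$. The server draws independent centered Gaussians $\zeta(v)$ with standard deviation $\Lambda^{-3}(d/\tilde d_v)^{1/2}$. Using one query per step, it computes
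$$x_0=P\zeta,\qquad x_{t+1}=aP\big((I-M)\,\mathrm{clip}(x_t)+\xi_t+r_t\big).\tag{3.3}$$
It stops when $\|x_t\|\ge1/\Lambda$ or $t=T$, and sets $u_{j+1}=x_t/\|x_t\|$. After the last phase it rounds $u_1,\dots,u_k$ as in Section 2.3.

Put $\kappa=500\phi/g$. Then $\kappa\ge1/\Lambda$, and $3\sqrt{k\kappa}\le1/8$ because $c_1$ is small.

**Lemma 3.5.** *Suppose $M$ satisfies the conclusions of Lemma 3.4. Suppose $u_1,\dots,u_j$, with $j<k$, are orthonormal and each is within $3\sqrt\kappa$ of $F$. Then $\mathrm{dist}(u_{j+1},F)\le3\sqrt\kappa$ with probability at least $1-3/\Lambda$.*

We prove this lemma in Section 3.4, after drawing its consequence.

*Proof of Theorem 3.3.* A pair is listed with probability $q$ or $qe^{1-\varepsilon}$, and the ratio of these is $e^{\varepsilon-1}$. The complementary probabilities have ratio at most $2-e^{1-\varepsilon}\le e^{\varepsilon-1}$, since $q\le1/2$. Each query has sensitivity at most $2$, whatever the server sends. So all queries together cost each endpoint at most $1/4$. Including the degrees, Definition 2.1 holds with $\varepsilon_{uv}=\varepsilon-1/2$ and $\varepsilon_{vu}=1/2$ for $u<v$.

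There are at most $kT\le2\Lambda$ queries. Also $\mathbb E|N_H(v)|\le q(d_v+ne^{1-\varepsilon})$, and each number sent has $O(\log n)$ bits. This gives the communication bound.

By Lemmas 3.4 and 3.5, with probability $1-O(k/\Lambda)$ the vectors $u_j$ are orthonormal and $\sum_j\mathrm{dist}(u_j,F)^2\le9k\kappa$. Lemma 2.3 gives error $O(k\phi/\lambda)$. ∎

### 3.4 Proof of Lemma 3.5

We split $x_t$ into a noise part with uniformly small entries and a signal part. A potential function then shows that the signal grows and stays close to $F$ in spite of the clipping.

**Subspaces.** Let $K=\mathrm{span}(u_1,\dots,u_j)$ and $F'=F\cap K^\perp$. Every unit vector of $K$ is within $3\sqrt{k\kappa}\le1/8$ of $F$. Hence $\dim F'=k-j$ and $\|P_{K\oplus F'}-P_F\|\le1/8$. With (3.2), this gives
$$\|P_Fw\|\le\tfrac18\|w\|\quad\text{and}\quad\mathcal E(w)\ge\tfrac g2\|w\|^2\qquad\text{for all }w\perp K\oplus F'.\tag{3.4}$$

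Consider the positive semidefinite operator $A=P(I-M)P$ on $K^\perp$. Let $U'$ be the span of its top $k-j$ eigenvectors, and let $Q=P-P_{U'}$. By (3.4) and the Courant–Fischer theorem, $\|AQ\|\le1-g/2$. For a unit vector $f\in F'$, we then have $\phi\ge\mathcal E(f)\ge\frac g2\|Qf\|^2$. Therefore
$$\|aAQ\|\le1-g/4,\qquad\|P_{U'}-P_{F'}\|^2\le2\phi/g=\kappa/250.\tag{3.5}$$

**Noise.** Draw $\xi_0,\dots,\xi_{T-1}$ in advance. These vectors and $\zeta$ are independent of the subspaces above. Define
$$z_0=Q\zeta,\qquad z_{t+1}=a(Az_t+Q\xi_t).$$

Let $\pi_*=d/\sum_u\tilde d_u\ge n^{-2}$ and $m_0=\Lambda^{-4}\sqrt{\pi_*}$. In the orthonormal coordinates $\sqrt{\pi_v}\,x(v)$, the vector $\zeta$ is an isotropic Gaussian of scale $\Lambda^{-3}\sqrt{\pi_*}$. In the same coordinates, $\xi_t$ has independent Laplace entries of scale at most $5\Lambda^{-6}\sqrt{\pi_*}$. Evaluation at a vertex $v$ is a linear functional of norm $\pi_v^{-1/2}\le2\pi_*^{-1/2}$.

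Apply (2.1) and (3.5) to each coordinate of each term of
$$z_t=(aA)^tQ\zeta+a\sum_{s<t}(aA)^{t-1-s}Q\xi_s.$$
This gives $\|z_t\|_\infty=O(\log n)(\Lambda^{-3}+\Lambda^{-6}/g)$. Applying (2.1) along an orthonormal basis of $U'$ gives $\|P_{U'}\xi_t\|=O(\sqrt k\log n)\Lambda^{-6}\sqrt{\pi_*}$. Finally, a standard Gaussian has absolute value below $2/\Lambda$ with probability at most $2/\Lambda$.

So, with probability at least $1-3/\Lambda$, the following hold at every step:
$$\|z_t\|_\infty\le\Lambda^{-2},\qquad\|P_{U'}\xi_t\|\le\frac{m_0}\Lambda,\qquad\|r_t\|\le\frac{\sqrt\kappa\,m_0}\Lambda,\qquad\|P_{U'}\zeta\|\ge2m_0.\tag{3.6}$$
The third bound uses $\sqrt\kappa\,m_0/\Lambda\ge\Lambda^{-6}/n\ge n^{-2}$. We assume (3.6) from now on.

**Signal.** For $y\in K^\perp$, define
$$\Psi(y)=\kappa\|P_{F'}y\|^2-\|y-P_{F'}y\|^2.$$
Let $y_t=x_t-z_t$. Since $y_0=P_{U'}\zeta$, (3.5) and (3.6) give $\Psi(y_0)\ge\kappa\|y_0\|^2/4\ge\kappa m_0^2$.

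**Claim 3.6.** *If $t<T$, $\|x_t\|<1/\Lambda$ and $\Psi(y_t)\ge\kappa m_0^2$, then $\Psi(y_{t+1})\ge(1+g/4)\Psi(y_t)$.*

*Proof of Claim 3.6.* Write $y_t=f+w$ with $f\in F'$ and $w\perp K\oplus F'$. The hypotheses give $m_0\le\|f\|\le2/\Lambda$ and $\|w\|\le\sqrt\kappa\|f\|\le\|f\|$.

*Clipping.* By (3.1) and (3.6), $\|z_t+f\|_\infty\le1/2$. Hence $\mathrm{clip}(x_t)=z_t+f+\tilde w$, where entrywise
$$|\tilde w|\le|w|,\qquad|w-\tilde w|\le\max(0,|w|-\tfrac12)\le w^2/2.$$
Pairing $w-\tilde w$ with unit vectors of $F$ and using (3.1), we get
$$\|P_F(w-\tilde w)\|\le\tfrac32\sqrt k\,\|w\|^2\le\tfrac g{100}\|w\|.\tag{3.7}$$
With (3.2) and (3.4), this gives $\|P_U\tilde w\|\le\|w\|/2$. Put $E=\mathcal E(\tilde w)$. Then $E\ge g(\|\tilde w\|^2-\|w\|^2/4)$, and so
$$\|\tilde w\|^2-E/2\le(1-3g/8)\|w\|^2.\tag{3.8}$$

*Multiplication.* Let $y'=P(I-M)(f+\tilde w)$, $f'=P_{F'}y'$ and $w'=y'-f'$. Since $M^2\preceq M$,
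$$\|w'\|^2\le\|y'-f\|^2\le\|\tilde w-M(f+\tilde w)\|^2\le\|\tilde w\|^2-E+\phi\|f\|^2.$$
Pair $y'$ with $f/\|f\|$. By (3.7) and the Cauchy–Schwarz inequality for the form $\mathcal E$,
$$\|f'\|\ge(1-\phi-g/100)\|f\|-\sqrt{\phi E}.$$
Hence $\|f'\|^2\ge(1-2\phi-g/50)\|f\|^2-2\|f\|\sqrt{\phi E}$. We also have $2\kappa\|f\|\sqrt{\phi E}\le E/2+2\phi\|f\|^2$. Combining these bounds with (3.8) and $5\phi=\kappa g/100$ gives
$$\Psi(y')\ge\Big(\kappa-\frac{\kappa g}{50}-5\phi\Big)\|f\|^2-\Big(\|\tilde w\|^2-\frac E2\Big)\ge\Big(1-\frac{3g}{100}\Big)\kappa\|f\|^2-\Big(1-\frac{3g}8\Big)\|w\|^2.$$

*Perturbation.* By (3.3), $y_{t+1}=a(y'+h)$ with $h=P_{U'}\xi_t+Pr_t$. Let $\eta=2/\Lambda\le g/1000$. By (3.5) and (3.6),
$$\|P_{F'}h\|\le\eta\|f\|,\qquad\|h-P_{F'}h\|\le\eta\sqrt\kappa\|f\|.$$
Also $\|f'\|\le2\|f\|$ and $\|w'\|^2\le2\kappa\|f\|^2$. So adding $h$ lowers $\Psi$ by at most $8\eta\kappa\|f\|^2$. Thus
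$$\Psi(y_{t+1})\ge a^2(1-g/20)\Psi(y_t)\ge(1+g/4)\Psi(y_t).\qquad\blacksquare$$

By the claim, $\|y_t\|^2\ge\Psi(y_t)/\kappa\ge(1+g/4)^tm_0^2$ up to and including the stopping time. Since $m_0^2\ge n^{-4}$ and $T\ge c_0\log n/\lambda$, the phase stops with $\|x_t\|\ge1/\Lambda$.

At that time $\Psi(y_t)>0$ and $\|z_t\|\le\|x_t\|/\Lambda\le\sqrt\kappa\|x_t\|$. Therefore
$$\mathrm{dist}(x_t,F)\le\sqrt\kappa\|y_t\|+\|z_t\|\le3\sqrt\kappa\|x_t\|.$$
This proves Lemma 3.5. ∎

## 4 Impossibility of Clustering with Download $o(n/(de^\varepsilon))$

Let $1\le d\le n/4$ and $\gamma\in[0,1]$. Draw $\sigma\in\{\pm1\}^n$ uniformly, and join each pair $u,v$ independently with probability $\frac dn(1+\gamma\sigma_u\sigma_v)$. In this section, $\varepsilon\ge0$ and $\delta\in[0,1]$ are arbitrary.

**Theorem 4.1.** *Let an $(\varepsilon,\delta)$-edge locally private protocol output $\hat\sigma\in\{\pm1\}^n$ on this random graph. For every integer $R\ge0$,*
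$$\mathbb E\Big(\frac1n\sum_v\sigma_v\hat\sigma_v\Big)^2\le\frac1n+17\sqrt{\frac{de^\varepsilon(R+d)}n+d\delta}+\frac1n\sum_v\Pr[B_v>R].\tag{4.1}$$

We show that the server cannot find the label of a user even when it knows all the other labels. This is a two-party problem.

Let $0<p\le1/4$ and $\theta\in[-1,1]$. Let $(X_j,Y_j)$, for $j=1,\dots,m$, be independent pairs in which $X_j$ is uniform on $\{\pm1\}$ and $Y_j\in\{0,1\}$ satisfies
$$\Pr[Y_j=1\mid X_j]=p(1+\theta X_j).$$
Alice holds $X$ and Bob holds $Y$. They want to learn the sign of $\theta$.

**Lemma 4.2.** *Let $\Pi$ be a finite random variable generated from $(X,Y)$ by a channel that does not depend on $\theta$. Suppose that:*

1. *$\Pr[\Pi=\tau\mid X=x,Y=y]=\alpha(\tau,x)\beta(\tau,y)$ for some nonnegative functions $\alpha,\beta$;*
2. *for every $x$, the laws of $\Pi$ on two values of $y$ differing in one bit are $(\varepsilon,\delta)$-close;*
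3. *$I(X;\Pi\mid Y)\le C$ for every $\theta$.*

*Then every function $\chi$ of $\Pi$ with values in $[-1,1]$ satisfies*
$$|\mathbb E_{\theta=\gamma}\chi-\mathbb E_{\theta=-\gamma}\chi|\le19\sqrt{pe^\varepsilon(C+mp)+mp\delta}.$$

We first deduce the theorem. The main obstacle is that the other users, taken together, know all the edges of $v$.

*Proof of Theorem 4.1.* By averaging, we may fix the public randomness. Fix a vertex $v$, and put $p=d/n$, $X=(\sigma_u)_{u\ne v}$ and $Y=a_v$. Given $\sigma_v$, the pair $(X,Y)$ has the law above with $m=n-1$ and $\theta=\gamma\sigma_v$. Given $X$, the graph $G-v$ is independent of $(\sigma_v,Y)$.

Alice and Bob simulate the protocol as follows.

- For each $u\ne v$, Bob sends an independent selector $Z_u$ of $Y_u$ with parameters $(\varepsilon_{uv},\delta_{uv})$.
- Alice samples $G-v$ from $X$. She now knows the list of each user $u\ne v$, except for the bit $Y_u$. She applies Lemma 2.2 to the two possible behaviors of $u$, and plays $u$ by running the system named by $Z_u$.
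- Alice plays the server, and Bob plays $v$. If the server tries to send more than $R$ bits to $v$, Alice stops and announces $\chi=0$. Otherwise she picks a uniform $u\ne v$ and announces $\chi=\hat\sigma_v\hat\sigma_uX_u$.

Replacing the users one at a time and applying Lemma 2.2 shows that the simulation is exact until it is stopped. Let $\Pi$ consist of $Z$, the conversation of $v$, and $\chi$. We check the conditions of Lemma 4.2.

Condition 1 holds for the transcript of any two-party protocol with private coins.

For Condition 2, fix $X$ and Alice's coins, and change $Y_u$. The two laws of $Z$ are $(\varepsilon_{uv},\delta_{uv})$-close. Given $Z$, Alice is a server strategy for $v$, so the two laws of the rest of $\Pi$ are $(\varepsilon_{vu},\delta_{vu})$-close. Composition gives $(\varepsilon,\delta)$.

For Condition 3, condition also on Bob's coins. They are independent of $(X,Y)$, so this cannot lower the mutual information. Given $Y$ and these coins, $\Pi$ is determined by $\chi$ and a string of at most $R$ bits from Alice. There are fewer than $6\cdot2^R$ possibilities, so we may take $C=R+2$.

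Lemma 4.2 now gives
$$\mathbb E\big[\sigma_v\hat\sigma_v\sigma_u\hat\sigma_u\mathbf 1\{B_v\le R\}\big]=\tfrac12\big(\mathbb E_\gamma\chi-\mathbb E_{-\gamma}\chi\big)\le17\sqrt{pe^\varepsilon(R+d)+d\delta},$$
where we used $R+2+d\le3(R+d)$. Removing the indicator adds at most $\Pr[B_v>R]$. Now average over $v$. The diagonal terms of the square in (4.1) contribute the remaining $1/n$. ∎

*Proof of Lemma 4.2.* Fix $\theta\in(-1,1)$, and let $\nu$ be the law of one pair. With $\omega(x,y)=x(2y-1)$, we have $\partial_\theta\nu=\frac p2\omega$. So the score of $(X,Y)$ is
$$S=\sum_js_j,\qquad s_j=\frac p2\cdot\frac{\omega(X_j,Y_j)}{\nu(X_j,Y_j)}.$$
Let $J(\theta)=\mathbb E\big[\mathbb E[S\mid\Pi]^2\big]$ be the Fisher information of $\Pi$. Then
$$|\partial_\theta\mathbb E_\theta\chi|=|\mathbb E[\chi S]|\le\sqrt{J(\theta)}.\tag{4.2}$$
We bound $J$ by approximating $S$ with a variable whose mean given $\Pi$ is zero.

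For a nonnegative $2\times2$ table $\mu$, let $h(\mu)=\big(\sum_{x,y}1/\mu(x,y)\big)^{-1}$, with $h(\mu)=0$ if some entry vanishes. The $s_j$ are independent and centered, and
$$\mathbb Es_j^2=\frac{p^2}{4h(\nu)}\le\frac p{1-\theta^2}+2p^2\le\frac{2p}{1-\theta^2}.$$

Let $W_j=(\Pi,X_{<j},Y_{>j})$, and let $\mu_j$ be the conditional law of $(X_j,Y_j)$ given $W_j$. Define
$$t_j=\frac p2\cdot\frac{h(\mu_j)}{h(\nu)}\cdot\frac{\omega(X_j,Y_j)}{\mu_j(X_j,Y_j)}.$$
The rows and columns of $\omega$ sum to zero, so $\mathbb E[t_j\mid W_j,X_j]=\mathbb E[t_j\mid W_j,Y_j]=0$. Summing over the four cells also gives
$$\mathbb E[t_j^2\mid W_j]=\mathbb E[s_jt_j\mid W_j]=\frac{p^2h(\mu_j)}{4h(\nu)^2}.$$

By Condition 1, the joint law of $(\Pi,X,Y)$ is
$$\Big[\alpha(\tau,x)\prod_{i>j}\nu(x_i,y_i)\Big]\cdot\nu(x_j,y_j)\cdot\Big[\beta(\tau,y)\prod_{i<j}\nu(x_i,y_i)\Big].\tag{4.3}$$
Once $W_j$ is fixed, the first bracket depends only on $x_{\ge j}$, and the second only on $y_{\le j}$. So, given $W_j$, the variables $X_{>j},X_j,Y_j,Y_{<j}$ form a Markov chain in this order. It follows that
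$$\mathbb E[t_j\mid\Pi,X,Y_{>j}]=0,\qquad\mathbb E[t_j\mid\Pi,X_{<j},Y]=0.$$

By the first identity, $t_j$ is orthogonal to $s_i$ for $i>j$. By the second, it is orthogonal to $s_i$ and $t_i$ for $i<j$. Either identity gives $\mathbb E[t_j\mid\Pi]=0$. Hence
$$J(\theta)\le\mathbb E\Big(S-\sum_jt_j\Big)^2=\sum_j\big(\mathbb Es_j^2-\mathbb Et_j^2\big)\le\frac{2p}{1-\theta^2}\sum_j\Big(1-\frac{\mathbb Eh(\mu_j)}{h(\nu)}\Big).\tag{4.4}$$
Privacy enters in the bound on a single summand.

**Claim 4.3.** $\displaystyle 1-\frac{\mathbb Eh(\mu_j)}{h(\nu)}\le18e^\varepsilon I(X_j;\Pi\mid X_{<j},Y)+8pe^\varepsilon+4\delta.$

*Proof of Claim 4.3.* Let $P_{x,y}$ be the law of $W_j$ given $(X_j,Y_j)=(x,y)$, and write $\mathbb E_{x,y}$ for its expectation. Summing (4.3) over the unobserved coordinates shows that $P_{x,y}(w)=\alpha_x(w)\beta_y(w)$ for some nonnegative functions $\alpha_\pm,\beta_0,\beta_1$.

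The other pairs are independent of $(X_j,Y_j)$. So Condition 2 implies
$$\mathbb E_{x,1}\psi\le e^\varepsilon\,\mathbb E_{x,0}\psi+\delta\qquad\text{for every function }\psi\text{ with values in }[0,1].\tag{4.5}$$

For each value $w$ of positive probability, put
$$r=\frac{\alpha_+-\alpha_-}{\alpha_++\alpha_-}\in[-1,1],\qquad\ell=\frac{\beta_1}{\beta_0}\in[0,\infty].$$
Let $b_x=(1-\theta x)/2$. These two weights sum to one and are proportional to $1/\nu(x,1)$. Put $\bar P=\sum_xb_xP_{x,1}$, and let $\nu P$ be the table with entries $\nu(x,y)P_{x,y}(w)$. We show that, at each such $w$,
$$\frac{h(\nu P)}{h(\nu)}\ge\bar P-(P_{+,1}+P_{-,1})\big(r^2+\min(1,4p\ell)\big).\tag{4.6}$$

If some $P_{x,y}(w)$ vanishes, then $\beta_1=0$, or $\ell=\infty$, or $r^2=1$. In each case the right side is at most zero.

Otherwise let $H=\big(\sum_xb_x/P_{x,1}\big)^{-1}\le\bar P$. We have $\nu(x,1)/\nu(x,0)\le4p$ and $h(\nu)\le\big(\sum_x1/\nu(x,1)\big)^{-1}$. These give
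$$\frac{h(\nu P)}{h(\nu)}\ge\frac H{1+4p\ell}\ge H-\bar P\min(1,4p\ell).$$
Moreover,
$$\bar P-H=\frac{b_+b_-(P_{+,1}-P_{-,1})^2}{b_+P_{-,1}+b_-P_{+,1}}\le\frac{(P_{+,1}-P_{-,1})^2}{P_{+,1}+P_{-,1}}=(P_{+,1}+P_{-,1})r^2.$$
This proves (4.6).

Since $h$ is homogeneous of degree one, $\mathbb Eh(\mu_j)=\sum_wh(\nu P)$. Sum (4.6) over $w$, apply (4.5), and use $\mathbb E_{x,0}\ell\le1$. We obtain
$$1-\frac{\mathbb Eh(\mu_j)}{h(\nu)}\le e^\varepsilon\sum_x\mathbb E_{x,0}r^2+8pe^\varepsilon+4\delta.$$

It remains to bound the sum. Given $Y_j=0$, each value of $X_j$ has probability at least $1/3$. By Bayes' rule, observing $W_j$ then changes the probability of $X_j=1$ by at least $|r|/3$. Pinsker's inequality and $\Pr[Y_j=0]\ge3/4$ give
$$I(X_j;W_j\mid Y_j)\ge\frac34\cdot\frac29\,\mathbb E[r^2\mid Y_j=0]\ge\frac1{18}\sum_x\mathbb E_{x,0}r^2.$$
Finally, by independence of the pairs,
$$I(X_j;W_j\mid Y_j)\le I\big(X_j;\Pi,X_{<j},(Y_i)_{i\ne j}\mid Y_j\big)=I(X_j;\Pi\mid X_{<j},Y).\qquad\blacksquare$$

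By the chain rule, the information terms in Claim 4.3 sum to $I(X;\Pi\mid Y)\le C$. So (4.4) gives
$$J(\theta)\le\frac{36}{1-\theta^2}\big(pe^\varepsilon(C+mp)+mp\delta\big).$$
The function $\mathbb E_\theta\chi$ is a polynomial in $\theta$, so we may integrate (4.2) over $(-\gamma,\gamma)$. Since $6\int_{-1}^1(1-\theta^2)^{-1/2}\,d\theta<19$, the lemma follows. ∎

## 5 Concluding Remarks

We have determined the best privacy budget for clustering well-clustered graphs, as a function of the download, up to an additive $O(\log\log n)$. Edge flipping attains this budget among all protocols in which users download at most $d$ bits. Beyond that point, lowering the budget by one multiplies the required download by $e$, up to an overall polylogarithmic factor.

Our results are asymptotic. We have not optimized the powers of $\log n$ or tested the protocols experimentally. Theorem 3.1 also leaves the download undetermined in the window $c<\rho<2\Lambda^3$.

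Two features of the model matter for the lower bound. First, privacy is information-theoretic, so the bound does not cover cryptographic protocols such as those built on private information retrieval. Second, privacy must hold against a server that deviates from the protocol. We do not know whether Theorem 4.1 remains true when only the transcript of the honest server must be private, as in the definition of Eden et al. (2023).
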